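# Robust Outlier Arm Identification in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Robust Outlier Arm Identification (ROAI), an arm is an outlier if its mean exceeds the median of the $n$ means by more than $k$ median absolute deviations (MADs). The MAD is defined through the median. We ask what this nesting costs when the arms are read in $p$ streaming passes, or are held by sites that communicate in $p$ rounds. If no mean is within $\Delta$ of the threshold, we show that for every fixed $p$ the optimal memory or message size is

$$\tilde\Theta\Big(\min\big\{n^{1/\lfloor (2p+1)/3\rfloor},\ \Delta^{-1/p}\big\}\Big)\ \text{ bits}.$$

For small gaps, ROAI therefore takes asymptotically $3/2$ times as many rounds as finding a median. Two rounds require linear space, and rounds $2,5,8,\dots$ bring no polynomial gain. The streaming lower bound lets the order of the arms change between passes. When the order is fixed, we prove that the exponent of $n$ is the same for $p\le4$ and that the asymptotic factor lies between $4/3$ and $3/2$. The bounds in $n$ also hold for computing the exact MAD of $n$ numbers.

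## 1 Introduction

A pure exploration algorithm samples a collection of arms in order to report those whose means have some property. In outlier identification the property is relative: an arm is reported when its mean is unusually large compared with the others. Zhu, Katariya and Nowak (2020) formalized this with the threshold $\theta=\text{median}+k\cdot\text{MAD}$, which a few extreme arms cannot distort, and studied how many pulls are needed. Their algorithms keep a confidence interval for every arm in one place.

This is not always possible. The arms may be too numerous to store, or they may belong to different banks or hospitals. The older threshold built from the mean and standard deviation is unaffected, since the sum of the estimated means and the sum of their squares can be collected in one round. The median is more expensive: finding it in $p$ passes takes about $n^{1/p}$ memory.

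The MAD is a median of deviations from the median. The direct way to find it is to run two selections in sequence, which doubles the number of rounds. The algorithms of Zhu et al. instead refine the median and the MAD side by side. This suggests a question.

> *Can the two searches still run side by side when memory or communication is limited, or must the second wait for the first?*

We show that the second search can run at half speed until the first one ends, and that this is optimal. For small gaps, the number of bits needed is $n^{1/\lambda}$ up to logarithmic factors, with $\lambda$ as follows.

| Rounds $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | large $p$ |
|---|---|---|---|---|---|---|---|---|---|---|
| Median alone | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $p$ |
| Two selections in sequence | 1 | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 | $p/2$ |
| **ROAI, optimal** | **1** | **1** | **2** | **3** | **3** | **4** | **5** | **5** | **6** | $2p/3$ |

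### 1.1 Contributions and Paper Organization

Section 2 defines the streaming and distributed models. Section 3 gives two algorithms, one for each term of the bound, and Section 4 states their guarantees. Section 5 gives the matching lower bound, which holds even with unlimited pulls. Section 6 treats streams whose order never changes, and the exact computation of the MAD. Section 7 lists what remains open. The appendices contain the proofs.

### 1.2 Related Work

Zhuang et al. (2017) introduced outlier arm identification with the mean and standard deviation, and Zhang et al. (2020) improved their sample complexity. Ban and He (2020) studied another definition of outliers. These papers, like Zhu et al. (2020), measure only pulls. Streaming bandits have been studied for best arm identification (Assadi and Wang, 2020) and for regret (Agarwal et al., 2022). We follow the latter in allowing the order to change between passes.

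Munro and Paterson (1980) found the median in $p$ passes with $\tilde O(n^{1/p})$ memory. Guha and McGregor (2009) proved a matching lower bound for general randomized algorithms. For the MAD, Chen et al. (2021) gave approximate sketches using one or two passes, and Guan et al. (2023) computed it exactly by repeatedly refining a sketch. We know of no earlier lower bound separating the MAD from the median, and of no earlier upper bound in $n$ alone with exponent asymptotically below $2/p$.

We use several known tools. Our median search is that of Munro and Paterson, implemented with the summary of Greenwald and Khanna (2001). Our second algorithm is a simple form of the refinement idea of Chen et al. and Guan et al. Encoding pointer jumping as a median (Lemma 5) is standard; see Guha and McGregor (2009) and Chakrabarti et al. (2008). Lemma 4 follows the pointer chasing arguments of Nisan and Wigderson (1993) and Klauck et al. (2001). The new ingredients are the MAD search that runs before the median is known and the two constructions that limit its speed.

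## 2 Problem Setting and Notations

There are $n=2m-1$ arms with 1-subgaussian rewards and means $y_i\in[0,1]$. Let $M$ be the median of the means and $d$ the median of the numbers $|y_i-M|$. For a parameter $k>1$, set

$$\theta=M+kd,\qquad \ell=M-d,\qquad r=M+d .$$

The outliers are $S_o=\{i:y_i>\theta\}$. The algorithm is given $n$ and a number $\Delta\in(0,1]$ such that $|y_i-\theta|\ge\Delta$ for all $i$. We consider two models, each with $p$ rounds and $B\ge1$ bits.

**Streaming model.** A round is a pass over the arms in an arbitrary order, which may differ between passes. The algorithm can pull the current arm as often as it likes, and it carries at most $B$ bits from one arm to the next. Since $S_o$ may not fit in memory, the output is a cut-off $\hat\theta$. It is correct if $S_o=\{i:y_i>\hat\theta\}$.

**Distributed model.** The arms are partitioned among sites, and each site pulls only its own arms. In a round, a coordinator broadcasts at most $B$ bits and every site replies with at most $B$ bits. After round $p$ the coordinator broadcasts once more, and each site labels its arms. The output is correct if all labels are.

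Throughout, $p$ and $k$ are fixed and constants may depend on them. The notation $\tilde O$ hides powers of $\log(n/\Delta)$. We write

$$\lambda=\Big\lfloor \frac{2p+1}{3}\Big\rfloor .$$

## 3 Algorithms

Section 3.1 describes what can be learned in one round. Section 3.2 combines rounds into two algorithms.

### 3.1 Construction of Summaries

Let $\varepsilon=1/\lceil 24kp^2/\Delta\rceil$. In every round, each arm is pulled $\lceil 8\varepsilon^{-2}\ln(2np/\delta)\rceil$ times. Its *estimate* is the empirical mean, clipped to $[0,1]$ and rounded to the nearest multiple of $\varepsilon$. Estimates differ between rounds, because a streaming algorithm cannot keep them.

Let $z_1\le\dots\le z_n$ be the estimates of one round, and let $I=[a,b]$ be an interval, called a *window*. Let $z^I_j$ be the point of $I$ nearest to $z_j$, with $z_j^I=a$ for $j\le0$ and $z^I_j=b$ for $j>n$. An *$e$-summary on $I$* is a nondecreasing sequence $(\hat z_j)_{j\in\mathbb Z}$ such that

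$$z^I_{j-e}\le \hat z_j\le z^I_{j+e}\quad\text{for all } j.$$

If at most $N$ estimates lie in the interior of $I$, a summary with $e=\lfloor N/(6s)\rfloor$ costs one round and $\tilde O(s)$ bits (Lemma 1).

To allow for the change of estimates between rounds, we shrink each new window slightly. Let $\operatorname{Trim}[a,b]$ be $[a+2\varepsilon,b-2\varepsilon]$ if $b-a\ge4\varepsilon$, and the single point $(a+b)/2$ otherwise.

### 3.2 Algorithms

**ROAIRank.** The interval $[\ell,r]$ is centered at $M$ and holds half of the means. Among the intervals $[z_j,z_{j+m-1}]$, it corresponds to the index $j$ at which the midpoint passes $M$. Summaries near $\ell$ and $r$ give $O(s)$ approximate midpoints. Each can be compared with the median by counting, even when the median is unknown. One step of the MAD search thus takes two rounds, one to summarize and one to compare. Once the median is known, the second round is unnecessary.

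> **Algorithm 1: ROAIRank**
>
> Set $s=\lceil n^{1/\lambda}\rceil$, $N_i=n/s^{i-1}$ and $e_i=\lfloor N_i/(6s)\rfloor$, so that $e_\lambda=0$. Start with $I_M=[0,1]$ and $I_\ell=I_r=[-1,2]$. Run both searches below over the same rounds.
>
> *Median search.* In round $i=1,\dots,\lambda$, compute an $e_i$-summary $\hat z$ on $I_M$ and set $I_M\leftarrow\operatorname{Trim}[\hat z_{m-e_i},\hat z_{m+e_i}]$. After round $\lambda$, the window is a point $\hat M$.
>
> *MAD search.* Let $t_1<t_2<\cdots$ list the odd rounds up to $\lambda$ and then all rounds after $\lambda$. For $i=1,\dots,\lambda$, with $e=e_i$:
>
> 1. In round $t_i$, compute $e$-summaries on $I_\ell$ and $I_r$. Let $\hat u_j$ be entry $j$ of the first and $\hat v_j$ entry $j+m-1$ of the second.
> 2. If $i=\lambda$, return $\hat\theta=\hat M+k\hat d$, where $\hat d=\min_{1\le j\le m}\max\{\hat M-\hat u_j,\ \hat v_j-\hat M\}$.
> 3. Let $\mu=\hat M$ if $t_i\ge\lambda$. Otherwise let $\mu$ be the median of the estimates of round $t_i+1$. Find $J=\#\{1\le j\le m:\hat u_j+\hat v_j<2\mu\}$. In the second case, do this by counting in round $t_i+1$ the estimates at or below each distinct midpoint $(\hat u_j+\hat v_j)/2$.
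> 4. Set $I_\ell\leftarrow\operatorname{Trim}[\hat u_{J-2e},\hat u_{J+2e+1}]$ and $I_r\leftarrow\operatorname{Trim}[\hat v_{J-2e},\hat v_{J+2e+1}]$.

**ROAIGrid.** When $\Delta$ is large, it is better to refine values than ranks.

> **Algorithm 2: ROAIGrid**
>
> Set $\rho_t=\varepsilon^{t/p}$ and $\hat M_0=\hat d_0=0$. In round $t=1,\dots,p$:
>
> 1. Round every estimate to the nearest point of the grid $\rho_t\mathbb Z$.
> 2. For each grid point within $13\rho_{t-1}$ of $\hat M_{t-1}$ or of $\hat M_{t-1}\pm\hat d_{t-1}$, count the rounded values at or below it.
> 3. From these counts, find the median $\hat M_t$ and the MAD $\hat d_t$ of the rounded values.
>
> Return $\hat\theta=\hat M_p+k\hat d_p$.

In the distributed model, each site finally labels as outliers the arms whose last estimate exceeds $\hat\theta$.

## 4 Analysis

### 4.1 Correctness and Complexity

**Lemma 1.** *Suppose that at most $N$ estimates lie in the interior of $I$, and let $e=\lfloor N/(6s)\rfloor$. In either model, one round with $\tilde O(s)$ bits yields an $e$-summary on $I$ with $O(s)$ distinct values.*

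**Theorem 1 (Upper bound).** *In either model, with any number of sites, ROAIRank uses $B=\tilde O(n^{1/\lambda})$ bits and ROAIGrid uses $B=\tilde O(\Delta^{-1/p})$ bits. Both stop within $p$ rounds and make $O(n\Delta^{-2}\log(n/\delta))$ pulls. With probability at least $1-\delta$, they satisfy $|\hat\theta-\theta|\le\Delta/2$ and their output is correct.*

The exponent comes from a count of rounds. Each search needs $\lambda$ steps. The MAD search starts $\lceil\lambda/2\rceil$ steps during the $\lambda$ rounds of the median search, and it needs $\lfloor\lambda/2\rfloor$ further rounds. Our $\lambda$ is the largest integer with $\lfloor3\lambda/2\rfloor\le p$.

### 4.2 Comparison to Previous Work

Two Munro–Paterson selections in sequence use $\tilde O(n^{1/\lfloor p/2\rfloor})$ bits. ROAIRank improves on this polynomially for every $p\ge3$. The algorithms of Zhu et al. store $n$ confidence intervals, but they do not need $\Delta$, and their number of pulls adapts to the instance. Our number of pulls agrees with their bound, up to logarithmic factors, when a constant fraction of the arms lie within $O(\Delta)$ of $\theta$.

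## 5 Lower Bound

The better of the two algorithms is optimal for all $n$ and $\Delta$, up to logarithmic factors.

**Theorem 2 (Lower bound).** *Consider a $p$-round algorithm in the streaming model, or in the distributed model with three sites. If it is correct with probability at least $2/3$ on every instance with $n$ arms and gap at least $\Delta$, then*

$$B=\Omega\Big(\min\big\{n^{1/\lambda},\ \Delta^{-1/p}\big\}\Big).$$

*This holds even if a pull reveals the exact mean.*

The proof encodes a chain of $p+1$ pointers, of which an algorithm can follow only one per round. In the usual encoding by a median, each additional pointer multiplies the number of arms by about $B$. We place the first two thirds of the chain in arms near $M$ and the rest in arms near $\ell$. The value of $M$ selects the group of arms near $\ell$ in which the chain continues.

One group for every possible value of $M$ would save nothing. However, a single player owns every other pointer of the first part. This player can shift the arms near $r$ so that her own pointers have no effect on $\ell$. The arms near $\ell$ then pay for only half of the first part. Each region pays for about $2p/3$ pointers, so $n\approx B^{2p/3}$ arms suffice.

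## 6 Streams in a Fixed Order

The proof of Theorem 2 reorders the stream between passes. The MAD remains harder than the median without this freedom.

**Theorem 3.** *Let $p\ge2$ and $\Delta\le n^{-5}$, and suppose that all passes use the same order. Every streaming algorithm that is correct with probability at least $2/3$ needs*

$$B=\Omega\big(n^{1/\min\{p-1,\ \lceil 3p/4\rceil\}}\big),$$

*even if a pull reveals the exact mean.*

Theorem 2 already covers one pass. The fixed-order complexity for $p=1,2,3,4$ is therefore $n,\ n,\ n^{1/2},\ n^{1/3}$, up to logarithmic factors. With $n^{\alpha}$ bits and $\alpha$ small, ROAI needs between $4/(3\alpha)-O(1)$ and $3/(2\alpha)+O(1)$ passes. The median needs $1/\alpha+O(1)$.

The results also apply to data without noise.

**Corollary 1.** *Computing the exact MAD of $n$ integers of $O(\log n)$ bits in $p$ rounds takes $\tilde\Theta(n^{1/\lambda})$ bits in either model. For streams in a fixed order, the lower bound of Theorem 3 applies.*

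## 7 Conclusion

We determined the memory and communication cost of ROAI for every fixed number of rounds, up to logarithmic factors. For small gaps, the robust threshold costs one and a half medians.

Two questions remain. For fixed-order streams with $p\ge5$, our bounds do not match. Also, our algorithms pull all arms equally often, and we do not know how closely the instance-dependent sample complexity of Zhu et al. can be approached with the optimal number of bits.

## References

- A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT, 2022.
- S. Assadi, C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC, 2020.
- Y. Ban, J. He. Generic outlier detection in multi-armed bandit. KDD, 2020.
- A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC, 2008.
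- Z. Chen, S. Song, Z. Wei, J. Fang, J. Long. Approximating median absolute deviation with bounded error. PVLDB 14(11), 2021.
- M. Greenwald, S. Khanna. Space-efficient online computation of quantile summaries. SIGMOD, 2001.
- H. Guan, Z. Chen, S. Song. CORE-Sketch: on exact computation of median absolute deviation with limited space. PVLDB 16(11), 2023.
- S. Guha, A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. SIAM J. Comput., 2009.
- H. Klauck, A. Nayak, A. Ta-Shma, D. Zuckerman. Interaction in quantum communication and the complexity of set disjointness. STOC, 2001.
- J. I. Munro, M. S. Paterson. Selection and sorting with limited storage. Theoret. Comput. Sci., 1980.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- X. Zhang, H. Zhuang, S. Zhang, Y. Zhou. Adaptive double-exploration tradeoff for outlier detection. AAAI, 2020.
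- Y. Zhu, S. Katariya, R. Nowak. Robust outlier arm identification. ICML, 2020.
- H. Zhuang, C. Wang, Y. Wang. Identifying outlier arms in multi-armed bandit. NeurIPS, 2017.

## Appendix A. Upper Bound: Proof of Lemma 1 and Theorem 1

### A.1 Summaries

**Proof of Lemma 1.** The estimates outside the interior of $I$ only need to be counted. If $e<2$, then $N<12s$ and we record all the others. Assume $e\ge2$, and put $e'=\lfloor e/2\rfloor=\Omega(N/s)$.

To *thin* a sorted list with step $t$, cut it into blocks of length $t$, the last possibly shorter, and replace each entry by the first entry of its block. This changes the number of entries at or below any point by at most $t-1$.

For streams, we use the following result of Greenwald and Khanna (2001). A deterministic one-pass algorithm that stores $O(\eta^{-1}\log N)$ items and counters can return, for every rank, an item of a stream of length at most $N$ whose rank is off by at most $\eta N$. Apply it to the interior estimates with $\eta=e'/N$, and take running maxima of the answers. This gives an $e'$-summary.

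In the distributed model, a site with $n'$ interior estimates thins them with step $1+\lfloor e'n'/N\rfloor$. It sends the resulting $O(s)$ values with their multiplicities. The counting errors add up to at most $e'$, so the merged list gives an $e'$-summary.

In both cases, thinning the interior entries once more with step $e'+1$ gives an $e$-summary with $O(s)$ distinct values. ∎

### A.2 Supporting Lemmas

By the subgaussian tail bound, with probability at least $1-\delta$ every estimate in every round is within $\varepsilon$ of its mean. We work on this event. Each $z_j$ is then within $\varepsilon$ of the $j$-th smallest mean.

Trimming has two properties.

- **(T1)** Every point of $I$ is within $2\varepsilon$ of $\operatorname{Trim}I$.
- **(T2)** If at most $N$ estimates of one round lie in the interior of $I$, then at most $N$ estimates of any round lie in the interior of $\operatorname{Trim}I$. This holds because two estimates of the same arm differ by at most $2\varepsilon$.

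In the next two lemmas, $\ell$ is within $\eta$ of $I_\ell$ and $r$ is within $\eta$ of $I_r$. We put $u_j=z_j^{I_\ell}$, $v_j=z^{I_r}_{j+m-1}$ and $\eta'=\eta+\varepsilon$.

**Lemma 2.** *(i) Some $j_0\in\{1,\dots,m\}$ has $u_{j_0}\ge\ell-\eta'$ and $v_{j_0}\le r+\eta'$. (ii) Every $j\in\{1,\dots,m\}$ has $u_j\le\ell+\eta'$ or $v_j\ge r-\eta'$.*

**Proof.** The closed interval $[\ell,r]$ contains at least $m$ means, and the open interval contains fewer than $m$. So both claims hold without error for the sorted means. Passing to estimates costs $\varepsilon$, and projecting onto the windows costs at most $\eta$ more. ∎

**Lemma 3.** *Let $|\mu-M|\le\gamma$ and $j^*=\#\{1\le j\le m:u_j+v_j<2\mu\}$. Then $\ell$ is within $\eta'+2\gamma$ of $[u_{j^*},u_{j^*+1}]$, and $r$ is within $\eta'+2\gamma$ of $[v_{j^*},v_{j^*+1}]$.*

**Proof.** We first show that $u_{j^*}\le\ell+\eta'+2\gamma$ and $v_{j^*}\le r+\eta'+2\gamma$. If $j^*=0$, this holds because $u_0$ is the left end of $I_\ell$ and $v_0\le v_{j_0}$.

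Otherwise $u_{j^*}+v_{j^*}<\ell+r+2\gamma$. Either case of Lemma 2(ii) now gives the bound on $u_{j^*}$. If $j^*\le j_0$, then $v_{j^*}\le v_{j_0}\le r+\eta'$. If $j^*>j_0$, then $u_{j^*}\ge\ell-\eta'$, and the bound on the sum gives the bound on $v_{j^*}$.

The inequalities $u_{j^*+1}\ge\ell-\eta'-2\gamma$ and $v_{j^*+1}\ge r-\eta'-2\gamma$ follow symmetrically. For $j^*<m$, use $u_{j^*+1}+v_{j^*+1}\ge\ell+r-2\gamma$. For $j^*=m$, use that $v_{m+1}$ is the right end of $I_r$ and $u_{m+1}\ge u_{j_0}$. ∎

### A.3 Analysis of ROAIRank

We show by induction that, at step $i$ of either search, each window in use has at most $N_i$ interior estimates. This is trivial for $i=1$. Lemma 1 then bounds the cost by $\tilde O(s)$ bits. The algorithm may abort if this bound on the counts is ever violated.

*Median search.* Let $I=I_M$ and $e=e_i$. The interval $[\hat z_{m-e},\hat z_{m+e}]$ contains $z^I_m$ and lies inside $[z^I_{m-2e},z^I_{m+2e}]$. Its interior therefore holds at most $4e\le N_{i+1}$ estimates, and (T2) continues the induction.

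If $M$ is within $\eta$ of $I$, then $|z_m^I-M|\le\eta+\varepsilon$. By (T1), the distance from $M$ to the window grows by at most $3\varepsilon$ per step. Hence

$$|\hat M-M|\le\gamma:=3\lambda\varepsilon .$$

*MAD search.* Both choices of $\mu$ satisfy $|\mu-M|\le\gamma$. A midpoint is below the median of a round exactly when fewer than $m$ estimates are at or below it, so $O(s)$ counters determine $J$. Since

$$u_{j-e}+v_{j-e}\le\hat u_j+\hat v_j\le u_{j+e}+v_{j+e},$$

we have $|J-j^*|\le e$. It follows that

$$[u_{j^*},u_{j^*+1}]\subseteq[\hat u_{J-2e},\hat u_{J+2e+1}]\subseteq[u_{J-3e},u_{J+3e+1}],$$

and likewise for $v$. The interior of the last interval holds at most $6e\le N_{i+1}$ estimates, so (T2) continues the induction. By Lemma 3 and (T1), the distances from $\ell$ and $r$ to their windows are bounded by a quantity that grows by at most $3\varepsilon+2\gamma\le3\gamma$ per step.

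At step $\lambda$ the summaries are exact and $\eta'\le3(\lambda-1)\gamma+\varepsilon$. Lemma 2(i) gives $\hat d\le d+\eta'+\gamma$, and Lemma 2(ii) gives $\hat d\ge d-\eta'-\gamma$. Thus

$$|\hat\theta-\theta|\le\gamma+3k\lambda\gamma\le12k\lambda^2\varepsilon\le\Delta/2 .$$

*Rounds.* If $t_i<\lambda$, then $t_{i+1}=t_i+2$, so the comparison round ends before the next step starts. The last round is $t_\lambda=\lfloor3\lambda/2\rfloor\le p$.

### A.4 Analysis of ROAIGrid

The rounded values of round $t$ are within $2\rho_t$ of the means. Their median and MAD therefore satisfy $|\hat M_t-M|\le2\rho_t$ and $|\hat d_t-d|\le4\rho_t$. These bounds also hold for $t=0$. Consequently,

$$|\hat M_t-\hat M_{t-1}|\le4\rho_{t-1},\qquad|\hat d_t-\hat d_{t-1}|\le8\rho_{t-1}.$$

Within these ranges, $\hat M_t$ is the first grid point whose count reaches $m$, and $\hat d_t$ is the least grid value $\tau\ge0$ for which $[\hat M_t-\tau,\hat M_t+\tau]$ holds at least $m$ rounded values. The recorded counts determine both. There are $O(\rho_{t-1}/\rho_t)=O(\Delta^{-1/p})$ counters, and the final error is at most $(2+4k)\varepsilon\le\Delta/2$.

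For both algorithms, $|\hat\theta-\theta|\le\Delta/2$ and $\varepsilon<\Delta/2$ make the cut-off and all labels correct. The number of pulls follows from Section 3.1. This proves Theorem 1. ∎

## Appendix B. Lower Bound: Proof of Theorem 2

### B.1 A Pointer Game

Write $[s]=\{0,\dots,s-1\}$. Let $\Sigma_t=[s]$ for $t\le p$ and $\Sigma_{p+1}=\{0,1\}$. The game has independent random inputs $Y_1,\dots,Y_{p+1}$, called *layers*. Each layer is owned by one player, and consecutive layers have different owners. Layer $t$ assigns a digit $g_t(u)\in\Sigma_t$ to every string $u\in[s]^{t-1}$. The *true path* $x^*$ is defined by $x_t^*=g_t(x^*_{<t})$, and $x_1^*$ is uniform. The players write on a shared board and must guess the bit $x^*_{p+1}$.

Let $\operatorname{bias}(Z\mid\Pi)$ be the expected total variation distance between the conditional law of $Z$ given $\Pi$ and the uniform law. A layer $t\ge2$ is *spread* if

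$$\frac1s\sum_{i\in[s]}\operatorname{bias}\big(g_t(u,i)\mid\Pi\big)\le2\sqrt{T/s}$$

for every $u\in[s]^{t-2}$, every $T$, and every random variable $\Pi$ with at most $2^T$ values.

A layer is spread if, for each $u$, the $s$ digits $g_t(u,i)$ are independent and uniform. Indeed, their mutual informations with $\Pi$ then sum to at most $T$. By Pinsker's inequality and concavity, the average bias is at most $\sqrt{T/(2s)}$.

**Lemma 4.** *Suppose that all layers $t\ge2$ are spread. Consider a protocol with fixed message lengths that writes $T$ bits in $p+1$ stages, the last bit being the guess. If the owner of layer $t$ is silent in stage $t$ for every $t$, then the guess is correct with probability at most $\frac12+2p\sqrt{T/s}$.*

**Proof.** By averaging, assume the protocol is deterministic. Let $\Pi_t$ be the board after stage $t$. Put $F_t=(\Pi_t,x^*_{<t})$ and $\xi_t=\operatorname{bias}(x_t^*\mid F_t)$. Then $\xi_1=0$.

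Fixing $F_t$ imposes a separate condition on each player's input, so the players' inputs are independent given $F_t$. The digit $x_t^*$ and the messages of stage $t+1$ are determined by $F_t$ and the inputs of players who do not own layer $t+1$. Hence $Y_{t+1}$ has the same law given $F_{t+1}$ as given $F_t$.

Let $\tau_i\in[0,1]$ be the distance from uniform of the law of $g_{t+1}(x^*_{<t},i)$ given $F_t$. Then

$$\xi_{t+1}=\mathbb E\sum_i\mathbb P(x^*_t=i\mid F_t)\,\tau_i\le\xi_t+\mathbb E\,\frac1s\sum_i\tau_i .$$

Conditioning on $x^*_{<t}=u$ does not change the law of $Y_{t+1}$. The spread property, applied with $\Pi_t$ under this conditioning, bounds the last term by $2\sqrt{T/s}$. So $\xi_{p+1}\le2p\sqrt{T/s}$. The claim follows because the guess is a function of $F_{p+1}$. ∎

### B.2 Encoding Lemmas

Strings are ordered lexicographically.

**Lemma 5.** *Let $\varphi$ be an increasing real function on $[s]^{j-1}\times\Sigma$, where $\Sigma$ is $[s]$ or $\{0,1\}$. Suppose that every proper prefix is assigned a next digit, and let $x$ be the string obtained by following these digits. There is a multiset of $(2s-1)^{j-1}$ numbers in $[\min\varphi,\max\varphi]$ with median $\varphi(x)$. It consists of $j$ parts of fixed sizes, and part $t$ depends only on the digits assigned to prefixes of length $t-1$.*

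**Proof.** For $j=1$, take the single number $\varphi(x)$. For $j>1$, construct by induction a multiset of size $w=(2s-1)^{j-2}$ for each first digit. Take their union, and add $(s-1-x_1)w$ copies of $\min\varphi$ and $x_1w$ copies of $\max\varphi$. In sorted order, the multiset for the digit $x_1$ has $(s-1)w$ entries on each side. ∎

**Definition 1.** Let $C,L,R$ be multisets, and let $\Lambda$ be a block of $w$ consecutive entries of sorted $L$, preceded by $J$ entries. Suppose $|C|$ and $w$ are odd. The triple $(C,L,R)$ is *aligned at $\Lambda$* if there are $\alpha,\beta$ and $W>0$ such that:

1. $\operatorname{med}C=\alpha+\beta$;
2. $\Lambda\subseteq[\alpha,\alpha+W]$;
3. $J$ entries of $R$ are at most $\beta-W$, and all others are at least $\beta$.

The next lemma turns an aligned triple into a bandit instance. The arms in $X$, called *probes*, will reveal $\theta$ through their labels.

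**Lemma 6.** *Let $C,L,R\subseteq[0,U]$ be aligned at $\Lambda$. Put $D=6kU/(k-1)$, and let $X$ be a multiset in $[kD-2kU,\,kD+2kU]$. Take arms with means*

$$C/2,\qquad L-D,\qquad R+D,\qquad X .$$

*Let $n$ be odd and at least a sufficiently large constant times the number of these arms. One can add arms at $\pm U$ and $\pm2kD$, in numbers that depend only on $n$, $w$ and the four sizes, to obtain an instance with $n$ arms in which*

$$M=\tfrac12\operatorname{med}C,\qquad d=D+M-\operatorname{med}\Lambda,\qquad\theta=kD+\tfrac{k+1}2\operatorname{med}C-k\operatorname{med}\Lambda .$$

*All arms other than the probes are at distance at least $U$ from $\theta$.*

**Proof.** Put $P_\pm$ arms at $\pm2kD$ and $Q_\pm$ arms at $\pm U$, where

$$P_--Q_+=\frac{|C|-w}2,\qquad P_-+|L|+Q_-=Q_++|R|+|X|+P_+ .$$

These equations have a nonnegative solution of size $O(|C|+|L|+|R|+|X|)$. Increasing $P_-$ and $Q_+$ together gives every larger odd total.

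The second equation puts equally many arms on the two sides of $C/2$. Hence $M=\frac12\operatorname{med}C$ and $m=P_-+|L|+Q_-+(|C|+1)/2$.

The arms from $L$ and $R$ have absolute deviations $D+M-z$, where $z$ runs over $L\cup(2M-R)$. These deviations lie in $[D-U,D+3U/2]$. The arms from $C$ and those at $\pm U$ have smaller deviations, since $D>6U$. All remaining arms have larger deviations, since $kD-2kU=D+4kU$.

By alignment, $J$ entries of $2M-R$ are at least $\alpha+W$, and the others are at most $\alpha$. We can therefore list $L\cup(2M-R)$ in decreasing order so that $\Lambda$ is a block preceded by $(|L|-J-w)+J=|L|-w$ entries. Among all deviations in increasing order, $D+M-\operatorname{med}\Lambda$ then has rank

$$|C|+Q_-+Q_++|L|-w+\frac{w+1}2 .$$

By the first equation, this rank equals $m$. This gives $d$ and $\theta$. The last claim follows from $|\theta-kD|\le kU$. ∎

### B.3 The Hard Instance

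Let $h=\min\{p,\lambda+1\}$. Alice owns the layers $t\le p$ with $h-t$ odd, Bob owns the other layers $t\le p$, and Carol owns layer $p+1$. Alice's layers before $h$ are called *hidden*. There are $\lfloor h/2\rfloor$ of them. For a string $x$, let $x^\circ$ be $x$ with its hidden digits replaced by $0$.

Every layer is a table of independent uniform entries. For $t\le h$, the digit $g_t(u)$ is the entry with index $u$. For $t>h$, it is the entry with index $u^\circ$. No layer from $h$ on is hidden, so the index always retains the last digit of $u$. Hence all layers $t\ge2$ are spread.

Define weights by $\omega_{p+1}=1$ and $\omega_{t-1}=4k|\Sigma_t|\,\omega_t$. Put $U=\omega_0=O(s^p)$, and write $\langle x\rangle=\sum_tx_t\omega_t$ for a string of any length up to $p+1$. By downward induction on $t$,

$$\sum_{j>t}(|\Sigma_j|-1)\,\omega_j\le\frac{\omega_t}{4k}.\tag{1}$$

Let $\mathcal F=\{x^\circ:x\in[s]^h\}$. For $f\in\mathcal F$, let $f^+$ be the string obtained by filling in the hidden digits of $f$, from left to right, using Alice's tables. If $f<f'$, then $f^+$ and $f'^+$ first differ at the same position as $f$ and $f'$, and in the same direction. So $f\mapsto f^+$ is increasing.

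Set $w=(2s-1)^{p-h}$ and define three multisets.

- $C$ is given by Lemma 5 for layers $1,\dots,h$, with $\varphi(x)=\langle x^\circ\rangle+\langle x\rangle$. This function is increasing by (1).
- $L$ is the union of blocks $L_f$ over $f\in\mathcal F$. The block $L_f$ is given by Lemma 5 for layers $h+1,\dots,p+1$ after the prefix $f$, with $\varphi(x')=\langle fx'\rangle$. It has $w$ entries, all in $[\langle f\rangle,\langle f\rangle+\omega_h/4]$.
- $R$ contains $w$ copies of $\langle f^+\rangle$ for each $f\in\mathcal F$. It depends only on Alice's input.

Let $f=(x^*_{\le h})^\circ$, so that $f^+=x^*_{\le h}$. By (1), the values $\langle\cdot\rangle$ of distinct strings of length $h$ differ by at least $3\omega_h/4$. The triple is therefore aligned at $L_f$, with

$$\alpha=\langle f\rangle,\qquad\beta=\langle f^+\rangle,\qquad W=\omega_h/4,\qquad J=w\cdot\#\{f'\in\mathcal F:f'<f\}.$$

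Also $\operatorname{med}L_f=\langle (x^*)^\circ\rangle$. Lemma 6 gives $\theta=\Theta(x^*)$, where

$$\Theta(x)=kD+\sum_t\kappa_tx_t\omega_t,\qquad\kappa_t=\begin{cases}(k+1)/2&t\text{ hidden},\\1&t\le h\text{ and not hidden},\\-k&t>h.\end{cases}$$

Since $1\le|\kappa_t|\le k$, inequality (1) shows that the values of $\Theta$ at distinct strings differ by at least $3/4$.

Alice holds the probes. She places two, at $\Theta(x)\pm1/4$, for every full string $x$ whose prefix of length $h$ is $f'^+$ for some $f'\in\mathcal F$. Every arm is now at distance at least $1/4$ from $\theta$. Exactly one pair of probes consists of an outlier and a non-outlier, namely the pair for $x^*$. The labels of the probes thus tell Alice the bit $x^*_{p+1}$.

The sizes are

$$|C|=O(s^{h-1}),\qquad|L|,|R|,|X|=O(s^{p-\lfloor h/2\rfloor}).$$

Both exponents are at most $\lambda$. This is clear for $p=1$. For $p\ge2$, we have $h=\lambda+1$, and $3\lambda\ge2p-1$ gives $\lambda+\lfloor h/2\rfloor=\lfloor(3\lambda+1)/2\rfloor\ge p$.

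Map $[-2kD,2kD]$ affinely onto $[0,1]$. This preserves the outlier set and leaves a gap of $\Omega(s^{-p})$. For a small constant $c>0$, the choice

$$s=\big\lfloor c\min\{n^{1/\lambda},\Delta^{-1/p}\}\big\rfloor$$

yields an instance with $n$ arms and gap at least $\Delta$. If $s<2$, the theorem follows from $B\ge1$, so assume $s\ge2$.

### B.4 Simulation

Give each part supplied by Lemma 5 to the owner of its layer, and give all other arms to Alice. Each player holds a fixed number of arms and knows their exact means.

In round $t$, let the three players act in an order in which the owner of layer $t$ comes last. In the streaming model, each player runs the algorithm on their own arms and writes its memory state on the board. In the distributed model, each player writes the reply of their site, and the broadcasts can be computed from the board. In both models, Alice can then label the probes and write a guess for $x^*_{p+1}$. The total length is $T=3pB+1$.

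Cut this protocol just before the round-$t$ message of the owner of layer $t$, for $t=1,\dots,p$. In the resulting $p+1$ stages, the owner of layer $t$ is silent in stage $t$. Lemma 4 gives $2/3\le1/2+2p\sqrt{T/s}$, so $B=\Omega(s)$. ∎

## Appendix C. Fixed Order: Proof of Theorem 3

Give layer $t$ to a separate player $t$. In every pass, present the arms of the players in the order $p+1,p,\dots,1$. Player 1 holds $R$, the probes and the arms added by Lemma 6, and makes the guess.

Cut the protocol just before the message of player $t$ in pass $t$. For $2\le t\le p$, stage $t$ consists of players $t-1,\dots,1$ followed by players $p+1,\dots,t+1$. The first stage omits player 1, and the last omits player $p+1$. Lemma 4 therefore gives $B=\Omega(s)$ whenever the layers are spread. We give one construction for each term of the minimum.

### C.1 The Exponent $1/(p-1)$

Use the construction of Appendix B.3 with $h=p$ and with layer 1 as the only hidden layer. Then $R$ and $X$ depend only on the input of player 1. All four multisets have size $O(s^{p-1})$, and the rescaled gap is $\Omega(s^{-p})$. Taking $s=\lfloor cn^{1/(p-1)}\rfloor$ gives $B=\Omega(n^{1/(p-1)})$. This proves the theorem for $p\le3$.

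### C.2 The Exponent $1/\lceil3p/4\rceil$

Let $p\ge4$, $\nu=\lceil3p/4\rceil$, $h=\nu+1\le p$ and $s=K^3$. Each layer before $h$ will multiply $|C|$ by $O(K^3)$, but $|L|$, $|R|$ and $|X|$ by only $O(K^2)$.

**Layers.** For $t<h$, write a digit as a triple $x_t=(a_t,b_t,o_t)\in[K]^3$. Now let $x^\circ$ denote $x$ with every $o_t$ replaced by $0$. Layer $t<h$ consists of two tables $P_t$ and $O_t$ with independent uniform entries in $[K]^2$ and $[K]$, and

$$g_t(u)=\big(a,\,b,\,O_t(u^\circ,a)\big),\qquad\text{where }(a,b)=P_t(u).$$

As before, layer $h$ is a table indexed by $u$, and later layers are tables indexed by $u^\circ$. These layers are spread, and $x_1^*$ is uniform.

**Lemma 7.** *Every layer $t$ with $2\le t<h$ is spread.*

**Proof.** Fix $u$. Write $g_t(u,i)=(P_i,o_i)$ and $P=(P_i)_{i\in[s]}$. By the triangle inequality and convexity of total variation,

$$\operatorname{bias}\big(g_t(u,i)\mid\Pi\big)\le\operatorname{bias}(P_i\mid\Pi)+\operatorname{bias}(o_i\mid\Pi,P).$$

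The $P_i$ are independent and uniform, so the first terms average to at most $\sqrt{T/(2s)}$.

The digits $o_i$ are read from a set of $K^3=s$ cells of $O_t$. For such a cell $q$, let $n_q$ be the number of $i$ that read it. Then $n_q$ is a function of $P$ with law $\operatorname{Bin}(K,1/K)$, so $\mathbb En_q^2\le2$. Let $\tau_q$ be the distance from uniform of the cell's law given $(\Pi,P)$. The cells are independent of each other and of $P$, so their mutual informations with $(\Pi,P)$ sum to at most $T$. Pinsker's inequality gives $\sum_q\mathbb E\tau_q^2\le T/2$. By Cauchy–Schwarz,

$$\sum_i\operatorname{bias}(o_i\mid\Pi,P)=\mathbb E\sum_qn_q\tau_q\le\sqrt{2s\cdot T/2}.$$

The second terms thus average to at most $\sqrt{T/s}$. ∎

**Positions.** Let $Q=4c_ks$ for a large integer $c_k$, and now put $\omega_t=Q^{3(p+1-t)}$ and $U=\omega_0$. For strings of length $h$ or $p+1$, define

$$\alpha(x)=\sum_{t<h}\big((k+1)a_tQ^2+b_tQ\big)\omega_t+\sum_{t\ge h}x_t\omega_t,$$

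$$\beta(x)=\sum_{t<h}\big((k-1)a_tQ^2+(b_t+o_t)\big)\omega_t+x_h\omega_h .$$

The value $\alpha(x)$ depends only on $x^\circ$. The value $\beta(x)$ depends only on the *slot*

$$\sigma(x)=\big((a_t,b_t+o_t)_{t<h},\,x_h\big)\in([K]\times[2K-1])^{h-1}\times[s].$$

Each of $\alpha$, $\beta$ and $\alpha+\beta$ is a sum of distinct powers of $Q$. Each power is multiplied by a digit below $2s$ and by a nonzero constant depending only on $k$. Choose $c_k$ so large that, in the difference of two values, the leading term is at least four times the total size of the lower terms. Then, on strings of length $h$, the function $\alpha$ is increasing in $x^\circ$, $\beta$ is increasing in $\sigma(x)$, and $\alpha+\beta$ is increasing in $x$. For large $c_k$, distinct values of $\alpha$ or of $\beta$ on these strings differ by at least $3\omega_h/4$, and the layers after $h$ add at most $\omega_h/4$ to $\alpha$.

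**Multisets.** Let $C$ be given by Lemma 5 for layers $1,\dots,h$, with $\varphi=\alpha+\beta$. Let $R$ contain $w=(2s-1)^{p-h}$ copies of the value of $\beta$ at each slot. For $t<h$, the number of entries of $R$ whose slot has a given prefix of length $t$ is

$$w_t=\big(K(2K-1)\big)^{h-1-t}sw .$$

We define a sorted list $L_f$ for each string $f=f^\circ$ of length at most $h$.

- If $f$ has length $h$, use Lemma 5 for the later layers, with $\varphi(x')=\alpha(fx')$. The list has $w$ entries.
- If $f$ has length $h-1$, concatenate the lists of its $s$ extensions. The result has $w_{h-1}$ entries.
- If $f$ has length $t-1<h-1$, go through $a=0,\dots,K-1$ and put $o=O_t(f,a)$. Write $ow_t$ copies of the least value of $\alpha$ on full strings beginning with $(f,a)$. Then write the lists of the extensions of $f$ by $(a,b,0)$, for $b=0,\dots,K-1$. Then write $(K-1-o)w_t$ copies of the greatest such value of $\alpha$. The whole list has $K(2K-1)w_t=w_{t-1}$ entries.

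The copies in the last case belong to player $t$, and their total number is fixed. Let $L$ be the list of the empty string.

Let $f=(x^*_{\le h})^\circ$. The number of entries of $L$ before $L_f$ is

$$J=\sum_{t<h}\big(a_t^*(2K-1)+b_t^*+o_t^*\big)w_t+x_h^*w .$$

This is also the number of entries of $R$ whose slot precedes $\sigma(x^*)$. The triple is therefore aligned at $L_f$, with parameters $\alpha(f)$, $\beta(x^*)$ and $W=\omega_h/4$. Moreover, $\operatorname{med}L_f=\alpha(x^*)$.

**Probes.** Lemma 6 gives $\theta=\Theta(x^*)$, where the terms in $a_t$ cancel:

$$\Theta(x)=kD+\sum_{t<h}\Big(-\frac{k-1}2\,b_tQ+\frac{k+1}2(b_t+o_t)\Big)\omega_t+x_h\omega_h-k\sum_{t>h}x_t\omega_t .$$

For large $c_k$, the same comparison of leading terms shows that distinct values of $\Theta$ differ by at least $3/4$ and that $\Theta(x)$ determines $x_{p+1}$. Place two probes at distance $1/4$ from each value of $\Theta$. Their labels reveal $x^*_{p+1}$, and every arm is at distance at least $1/4$ from $\theta$.

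**Sizes.** We have $|C|=O(s^\nu)$ and

$$|L|,|R|,|X|=O\big(K^{2\nu}s^{p-\nu}\big)=O\big(s^{p-\nu/3}\big)=O(s^\nu),$$

because $p\le4\nu/3$. Take $K=\lfloor cn^{1/(3\nu)}\rfloor$; the case $K<2$ is again trivial. The rescaled gap is $\Omega(s^{-3p-3})$. Since $(3p+3)/\nu\le5$, this is at least $n^{-5}$ for small $c$. Hence $B=\Omega(s)=\Omega(n^{1/\nu})$. ∎

## Appendix D. Exact MAD: Proof of Corollary 1

For the upper bound, rescale the numbers to $[0,1]$ and run ROAIRank on them with $\varepsilon=0$. Every error term in Appendix A.3 vanishes, so $\hat d=d$.

For the lower bounds, use the constructions above with $k=2$, without probes and without rescaling. All numbers are then integers of size polynomial in $n$. In the identity $d=D+M-\operatorname{med}\Lambda$, both $D$ and $M$ are even, and $\operatorname{med}\Lambda\equiv x^*_{p+1}\pmod 2$. The parity of the MAD therefore solves the pointer game, and Lemma 4 applies as before. ∎
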